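# The Four-Phase Cycle of Gradient Descent: A Random Scaling Limit at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Li described gradient descent (GD) at the edge of stability as a repeating cycle of four phases, in which the sharpness rises, overshoots 2/(step size), and is knocked back by a loss spike. We prove that, under explicit regularity conditions, this cycle is the exact scaling limit of GD on analytic losses with one outlier Hessian eigenvalue, and that the limit is random. It is a Markov process that follows a gradient flow past the stability threshold and then jumps. Each jump is selected by a new independent uniform variable, although GD is deterministic and the randomness of its initialization vanishes in the limit.

We verify the conditions, for any prescribed number of cycles, in two settings. The first is two-layer linear networks with Gaussian initialization and width tending to infinity, which therefore have no deterministic infinite-width limit in this regime. The second is nonlinear networks of any depth, for almost every initialization and label vector. Both results hold in exact arithmetic for step sizes near the initial stability threshold. With exponentially small rounding noise, the second extends to almost every initially stable step size for which the flow reaches the edge.

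## 1 Introduction

Full-batch GD with step size $\eta$ usually drives the sharpness of a neural network, the top eigenvalue of its loss Hessian, up to $2/\eta$. Training then continues with an oscillating sharpness and a non-monotone loss. Cohen et al. [1] named these stages progressive sharpening and the edge of stability (EOS).

Li, Wang and Li [2] resolved the oscillation into a cycle. The sharpness climbs to $2/\eta$ (Phase I) and beyond it (Phase II). A loss spike pulls it back to the threshold (Phase III), and it falls further while the spike dies out (Phase IV). Their argument for general networks is heuristic. For two-layer linear networks they prove parts of the cycle, under assumptions on the trajectory. They leave open the removal of these assumptions, the case of deep nonlinear networks, and the case of width proportional to the sample size.

Behind these problems lies the question of what law governs the cycle. When does the next spike come, and where does it leave the network?

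We answer this when the ratio $\varepsilon$ between the bulk of the Hessian spectrum and its outlier tends to zero. The time of the next spike is given by an explicit integral. Its outcome is not determined by the macroscopic state. A spike grows geometrically from an exponentially small oscillation, and where it lands depends on the fractional part of a logarithm of the amplitude. We call this number the *offset*. A change of order $\varepsilon$ in one offset changes the next by order one, and in the limit the offsets are independent.

### 1.1 Our Contributions

(Section 3) We define a Markov process, the *sawtooth process*, and prove that GD converges to it in law (Theorem 1). The theorem describes the parameters, the loss, the spike times and the shape of each spike. It assumes nothing about the GD trajectory.

(Section 4) For wide two-layer linear networks we prove progressive sharpening and any prescribed number of full cycles, starting from Gaussian initialization (Theorem 2). The relation between sharpness and output layer norm assumed in [2] becomes an identity. The loss curve remains random at infinite width.

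(Section 5) We prove the same limit law for fully connected networks of any depth, with activations such as tanh, GELU and SiLU (Theorem 3).

### 1.2 Related work

**Deterministic descriptions of EOS.** Damian, Nichani and Lee [3] explained self-stabilization by the cubic term of the loss. Cohen et al. [4] introduced the central flow, on which the sharpness stays at $2/\eta$ once it gets there. Berthier [5] derived this flow formally for losses $g+\varepsilon h$, which is the scaling we use. Triggiano [6] proved an averaging theorem for a structured class of losses. These works concern small oscillations about the threshold. We start a fixed distance below it and find a limit that overshoots and is random.

**Spikes in solvable models.** Liu et al. [7] proved an overshoot and a return for a width-one network with two inputs and a clipped update. The planar map in Section 4 is the catapult model of Lewkowycz et al. [8]. The local expansion in Lemma C.1 is a version of those in [3, 9].

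**Delayed loss of stability.** The integral rule for the delay and the method of Lemma 2.1 go back to Neishtadt [10]. Baesens [11] treated period doubling in maps. Itin [12] tested the rule, and its erasure by noise, in networks with a controlled step size sweep. The effect of rounding on EOS was observed in [13, 14]. These ideas locate one spike. A law for successive spikes requires control of the amplitude to relative error $o(1)$ between neighbouring runs, together with a proof that the landing point depends on the offset.

**Chaos in GD.** Chaotic behaviour is known for multiscale objectives [15] and for shallow linear models at large step sizes [16, 17]. In our setting the randomness arises even when every individual spike converges. Deriving independence from stretched curves is a standard method in slow-fast dynamics; see Dolgopyat [18].

## 2 Preliminaries

**Notations.** Positive constants $c,C$ do not depend on $\varepsilon$. For complex vectors, $u\cdot v$ is the bilinear product.

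**Loss.** We consider
$$\mathcal L_\varepsilon(\theta)=\tfrac12 f_\varepsilon(\theta)^2+\varepsilon G_\varepsilon(\theta),\qquad \theta\in\mathbb R^D .$$
In the applications, $f_\varepsilon$ is the residual along the outlier direction and $\varepsilon G_\varepsilon$ is the rest of the square loss.

**Assumption 2.1.** The functions $f_\varepsilon,G_\varepsilon$ are real on $\mathbb R^D$ and holomorphic on a fixed complex neighbourhood of $\mathbb R^D$. There they converge locally uniformly to $f,G$ as $\varepsilon\to0$.

**Valley and sharpness.** The *valley* is $Z=\{f=0,\ \nabla f\ne0\}$, and $\nabla_Z$ is the gradient projected onto it. Put
$$\Lambda=\nabla f\cdot\nabla f,\qquad \mu=1-\eta\Lambda,\qquad b=-\eta\nabla_ZG,\qquad \alpha=\eta\, b\cdot\nabla\Lambda .$$
On $Z$, the top Hessian eigenvalue of $\mathcal L_\varepsilon$ tends to $\Lambda$, which we call the sharpness. The *slow flow* $\Psi_s$ is the flow of $b$ on $Z$. Along it, $\eta\Lambda$ has derivative $\alpha$.

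**Update rule.** Let $T_\varepsilon=\mathrm{id}-\eta\nabla\mathcal L_\varepsilon$ and $T_0=\mathrm{id}-\eta f\nabla f$. We study
$$\theta(t+1)=T_\varepsilon\theta(t)+e^{-\kappa/\varepsilon}\xi(t),\qquad \kappa\in(0,\infty],$$
where the $\xi(t)$ are uniform on $[-1,1]^D$ and independent of each other and of $\theta(0)$. The case $\kappa=\infty$ is plain GD. Finite $\kappa$ models rounding errors.

Our first lemma isolates the amplitude of the oscillation. All proofs are in the appendices.

**Lemma 2.1.** For compact $K\subset Z$ there are $\kappa_0>0$, a complex neighbourhood $\mathcal N$ of $K$ and, for small $\varepsilon$, holomorphic $x_\varepsilon,\mu_\varepsilon,b_\varepsilon$, real at real points, such that on $\mathcal N$
$$x_\varepsilon=f_\varepsilon+O(\varepsilon),\qquad T_\varepsilon=\mathrm{id}-\eta x_\varepsilon\nabla f_\varepsilon+\varepsilon b_\varepsilon,\qquad x_\varepsilon\circ T_\varepsilon=\mu_\varepsilon x_\varepsilon+O(e^{-\kappa_0/\varepsilon}).$$
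The functions $\mu_\varepsilon,b_\varepsilon$ converge uniformly to extensions of $\mu|_Z,b|_Z$. The number $\kappa_0$ can be chosen locally uniformly in $\eta$.

**Spikes.** Every point of $Z$ is fixed by $T_0$. A *spike* is an orbit of $T_0$ that leaves an unstable point of $Z$. We use Poincaré's parametrization of these orbits.

**Lemma 2.2.** Let $p\in Z$ and $\mu=\mu(p)<-1$.

1. The limit $\Phi_p(z)=\lim_jT_0^j\big(p+\mu^{-j}z\nabla f(p)/\Lambda(p)\big)$ exists for real $z$ and is analytic in $(p,z)$. It satisfies $T_0\Phi_p(z)=\Phi_p(\mu z)$ and $f(\Phi_p(z))=z+O(z^2)$.
2. A real or complex backward orbit $(\theta_{-j})$ that converges geometrically to $p$ satisfies $\theta_{-j}=\Phi_p(\mu^{-j}z)$ for large $j$, where $z=\lim_j\mu^jf(\theta_{-j})$.
3. If $T_0^t\theta\to q\in Z$ with $|\mu(q)|<1$, then $\lim_tT_0^t$ is defined and holomorphic near $\theta$.

These statements hold locally for complex $p$ and $\eta$ with $|\mu|>1$, with holomorphic dependence on parameters of $f$.

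## 3 The Scaling Limit of the Four-Phase Cycle

Fix $K$ and a number $\kappa_0$ for which Lemma 2.1 holds. We measure time by $s=\varepsilon t$.

### 3.1 The Sawtooth Process

A cycle starts at $q\in Z$ with $\eta\Lambda(q)<2$.

**Phase I.** The process follows $\Psi_sq$ up to the first time $s_c(q)$ at which $\eta\Lambda=2$. Without noise, the oscillation shrinks during this phase by about $e^{-\Delta(q)/\varepsilon}$, where
$$\Delta(q)=-\int_0^{s_c(q)}\log|\mu(\Psi_sq)|\,ds .$$

**Phase II.** The process stays on the same flow while the oscillation recovers. It leaves at the first time $S(q)>s_c(q)$ at which
$$H(s,q)=\int_{s_c(q)}^s\log|\mu(\Psi_rq)|\,dr-\min\{\Delta(q),\kappa\}$$
vanishes. The *takeoff point* is $p=\Psi_{S(q)}q$.

**Phases III and IV.** These take no time on the scale $s$. Given an offset $\varphi\in[0,1)$, the process jumps to the *landing point*
$$Q(p,\varphi)=\lim_{t\to\infty}T_0^t\,\Phi_p\big(|\mu(p)|^{2\varphi}\big).$$
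This expression is $1$-periodic in $\varphi$.

Starting from $q_0$ and $s_0=0$, offsets $\varphi_1,\varphi_2,\dots$ define
$$p_k=\Psi_{S(q_{k-1})}q_{k-1},\qquad s_k=s_{k-1}+S(q_{k-1}),\qquad q_k=Q(p_k,\varphi_k).$$
Set $\Theta(s)=\Psi_{s-s_{k-1}}q_{k-1}$ on $[s_{k-1},s_k)$. The **sawtooth process** is this path with independent uniform offsets. Together with the starting point of its current cycle, it is Markov.

### 3.2 Main Theorem and Proof Sketch

Call $q$ *regular* if $S(q)<\infty$, the path $\Psi_{[0,S(q)]}q$ lies in $K$, $\alpha>0$ at time $s_c$, $\eta\Lambda>2$ on $(s_c,S]$, and one of the following holds.

- *Memory case:* $\Delta(q)<\min\{\kappa,\kappa_0\}$, and $\eta\Lambda>1$ along the path.
- *Noise case:* $\kappa<\min\{\Delta(q),\kappa_0\}$.

By the implicit function theorem, $S$ is analytic near a regular point. Call $(\varphi_1,\dots,\varphi_N)$ *regular* if $q_0,\dots,q_{N-1}$ exist and are regular, and
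$$\partial_\varphi S(Q(p_k,\varphi))\big|_{\varphi=\varphi_k}\neq0\qquad(k<N).\tag{1}$$
These conditions concern only the limit process. Sections 4 and 5 verify them for networks.

**Assumption 3.1 (initialization).** In probability, $\theta(0)$ tends to a regular point $q_0$ and $|f_\varepsilon(\theta(0))|/\varepsilon\to\infty$. There is a vector $e$ tangent to $Z$ at $q_0$, with $dS(q_0)e\ne0$, such that for each real $v$ the total variation distance between $\theta(0)$ and $\theta(0)+\varepsilon ve$ tends to zero.

This holds for
$$\theta(0)\sim \mathcal N(q_0,r_\varepsilon^2I),\qquad \varepsilon\ll r_\varepsilon\ll1,\tag{2}$$
whenever $q_0$ is regular. Indeed, $\Pr(|f_\varepsilon(\theta(0))|\le M\varepsilon)\le CM\varepsilon/r_\varepsilon+o(1)$. For $e=b(q_0)$, the derivative $dS(q_0)e$ equals $-1$ in the noise case. In the memory case it equals $\log|\mu(q_0)|/\log|\mu(p_1)|-1<-1$.

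A run of GD *$\gamma$-follows* $(\varphi_1,\dots,\varphi_N)$ if both of the following hold for each $k\le N$.

- Whenever $\varepsilon t\in[s_{k-1}+\gamma,s_k-\gamma]$,
$$\|\theta(t)-\Theta(\varepsilon t)\|+\big|\varepsilon^{-1}\mathcal L_\varepsilon(\theta(t))-G(\Theta(\varepsilon t))\big|\le\gamma .$$
- For some integer $t_k$ with $|\varepsilon t_k-s_k|\le\gamma$, and for all $|j|\le1/\gamma$,
$$\big\|\theta(t_k+j)-\Phi_{p_k}\big(\mu(p_k)^j|\mu(p_k)|^{2\varphi_k}\big)\big\|\le\gamma .$$

**Theorem 1.** Under Assumptions 2.1 and 3.1, for every $N$, every $\gamma>0$ and every open $O\subset(0,1)^N$,
$$\liminf_{\varepsilon\to0}\ \Pr\big(\text{GD }\gamma\text{-follows some regular }\varphi\in O\big)\ \ge\ \mathrm{Leb}\{\varphi\in O:\varphi\text{ is regular}\}.$$

When almost every $\varphi$ is regular, we say that GD *converges in law to the sawtooth process through $N$ spikes*. The path depends continuously on $\varphi$ near regular sequences. By the portmanteau theorem, $\theta(\lfloor s/\varepsilon\rfloor)$ then converges in law to $\Theta(s)$, jointly at any finitely many times that almost surely precede $s_N$ and are not spike times.

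**Proof sketch.** Move the starting point of a cycle by $\varepsilon v$. The path moves by $O(\varepsilon)$, but the spike is delayed by $\chi v$ steps, where $\chi$ is a derivative of $S$. A segment of length $O(\varepsilon)$ is therefore stretched onto the curve $\Phi_p$, and the offset along it is asymptotically affine in $v$. Condition (1) allows us to repeat the argument on short pieces of the new curve. The previous offset is almost constant on each piece, while the next is almost uniform.

## 4 Wide Two-Layer Linear Networks

### 4.1 Setting

**Model.** Let $F(\mathbf x)=A^\top W\mathbf x/\sqrt m$, with $A\in\mathbb R^m$, $W\in\mathbb R^{m\times d}$ and $d\ge2$ fixed. The entries of $A$ and $W$ start independently from $\mathcal N(0,1)$ and $\mathcal N(0,1/d)$, respectively. We run plain GD on $\mathcal L=\frac1{2n}\sum_i(F(\mathbf x_i)-y_i)^2$.

**Dataset.** The matrix $\mathbf X\mathbf X^\top/n$ has eigenvalues $\lambda_1,\lambda_2/m,\dots,\lambda_d/m$, with fixed $\lambda_i>0$. The label vector is $\sqrt n\sum_i\zeta_i\mathbf v_i$, where the $\mathbf v_i$ are the corresponding unit eigenvectors of $\mathbf X^\top\mathbf X$. The $\zeta_i$ are fixed, and $(\zeta_2,\dots,\zeta_d)\ne0$. An orthogonal label component would only add a constant to the loss.

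When $m\asymp n$, the matrix $\mathbf X^\top\mathbf X$ has top eigenvalue $\Theta(n)$ and smallest nonzero eigenvalue $\Theta(1)$. This is the scaling raised in [2, Appendix C.4].

**Rescaling.** Divide $A$ and $W$ by $\sqrt m$. In the eigenbasis of the data, write $W=[w,V]$ with first column $w$, and put $\beta=V^\top A$. GD on $\mathcal L$ becomes GD on $\mathcal L_\varepsilon=\varepsilon\mathcal L$ with the same step size, where
$$\varepsilon=\frac1m,\qquad f_\varepsilon=\sqrt{\lambda_1}\,A\cdot w-\zeta_1\sqrt\varepsilon,\qquad G=\tfrac12(\beta-\beta^*)^\top\Sigma(\beta-\beta^*).$$
Here $\Sigma=\mathrm{diag}(\lambda_2,\dots,\lambda_d)$ and $\beta_i^*=\zeta_i/\sqrt{\lambda_i}$. The sharpness is $\Lambda=\lambda_1(\|A\|^2+\|w\|^2)$. The initial stability threshold is therefore $\eta_*=2/(\lambda_1(1+1/d))$.

### 4.2 Main Theorem and Proof Sketch

**Theorem 2.** For every $N$ there is $\eta_N<\eta_*$ such that the following holds for all but countably many $\eta\in(\eta_N,\eta_*)$. As $m\to\infty$, GD converges in law to the sawtooth process through $N$ spikes, in an orthonormal frame of the hidden layer fixed at initialization. The limit has these properties.

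1. Between spikes, $\Lambda$ strictly increases and $\Lambda-\lambda_1\|A\|^2$ is constant.
2. Spike $k$ multiplies $A$, $w$ and the predictor $\beta$ by one factor $\rho_k\in(0,1)$. It thus multiplies both $\Lambda$ and $\|A\|^2$ by $\rho_k^2$.
3. Conditionally on the past, $\rho_k$ and the loss just after spike $k$ have laws without atoms.

The loss $\mathcal L$ is of order one between spikes and of order $m$ during each of them. By the third property, two independently initialized networks have different loss curves even as $m\to\infty$.

The main step is to show that the offset matters. In the variables $g=\eta\lambda_1A\cdot w$ and $\ell=\eta\Lambda$, the map $T_0$ is
$$g^+=g(1-\ell+g^2),\qquad \ell^+=\ell-g^2(4-\ell).\tag{3}$$
Write $\ell_0$ and $\ell_\infty$ for the values of $\ell$ at takeoff and landing.

**Lemma 4.1.** There are $\ell_*\in[2.4,4)$ and a countable set $\mathcal E$ with the following properties. For $\ell_0\in(2,\ell_*)$, every spike has $|g|<1$ throughout and $0<\ell_\infty<2$. If also $\ell_0\notin\mathcal E$, then $\ell_\infty$ is a nonconstant analytic function of the offset. Moreover,
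$$\max_\varphi\ell_\infty\big/\min_\varphi\ell_\infty\to\infty\qquad\text{as }\ell_0\uparrow\ell_* .$$

We detect the dependence on the offset in large spikes, and analyticity carries it to small ones.

**Remark (large random effects).** Large spikes occur from stable initializations. Take the scalar model $\frac12(Aw)^2+\frac\varepsilon2(AV-\beta^*)^2$, as in [7] but without clipping, and use (2) with $q_0=(A_0,0,0)$. The plane $w=0$ is invariant, so Lemma 2.1 holds with $x_\varepsilon=f$ and any $\kappa_0$.

The slow path is $(A,V)=A_0(\cosh u,\sinh u)$, and $u$ becomes proportional to time as $\beta^*\to\infty$. When $\cosh U=2$, we have $\int_0^U\log\sinh u\,du\le\cosh U-1-U<0$. Hence, for large $\beta^*$, the first takeoff value $\ell_0$ exceeds $4$ when $\eta A_0^2$ is near $1$. By continuity, it takes every value in $(2,4)$ as $\eta A_0^2$ ranges over $(1,2)$. Theorem 1 and Lemma 4.1 now give stable step sizes at which the sharpness values of two runs after one spike differ by any prescribed factor, with probability bounded away from zero.

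## 5 Deep Nonlinear Networks

**Model.** Let $F(\theta,\mathbf x)=A^\top\sigma(W_L\sigma(\cdots\sigma(W_1\mathbf x)))$, with $L\ge1$ hidden layers of any common width. The activation is real analytic, with $\sigma(0)=0$ and $\sigma'(0)\ne0$. All layers are trained.

**Dataset.** The outlier comes from the mean of the inputs:
$$\mathbf x_i=\bar{\mathbf x}+\sqrt\varepsilon\,\tilde{\mathbf x}_i,\qquad y_i=\bar y+\sqrt\varepsilon\,\zeta_i,\qquad \textstyle\sum_i\tilde{\mathbf x}_i=0,\quad\sum_i\zeta_i=0 .$$
We require only that $\bar{\mathbf x}\ne0$ and that some $\tilde{\mathbf x}_i$ is not parallel to $\bar{\mathbf x}$. Split the loss $\frac1{2n}\sum_i(F(\theta,\mathbf x_i)-y_i)^2$ into the contributions of the mean and the variance of the residuals. Assumption 2.1 then holds, with
$$f=F(\theta,\bar{\mathbf x})-\bar y,\qquad G=\frac1{2n}\sum_i\big(\nabla_{\mathbf x}F(\theta,\bar{\mathbf x})\cdot\tilde{\mathbf x}_i-\zeta_i\big)^2 .$$

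**Initialization.** We use (2) and suppose that the mean label is matched at the start. Thus $q_0$ and $\zeta$ are free parameters, and $\bar y=F(q_0,\bar{\mathbf x})$.

**Theorem 3.** Fix the architecture, the inputs and $N$. For almost every $(q_0,\zeta)$, GD converges in law to the sawtooth process through $N$ spikes in both of the following cases.

1. *Exact arithmetic.* If $\alpha(q_0)>0$, convergence holds for $\kappa=\infty$ and almost every $\eta$ in some interval $(\eta_N,2/\Lambda(q_0))$.
2. *Any distance below the edge.* For almost every $\eta<2/\Lambda(q_0)$ such that the slow flow from $q_0$ reaches sharpness $2/\eta$, convergence holds for almost every sufficiently small $\kappa$.

In the second case, the $N$ takeoff and landing values of $\eta\Lambda$ are $2\pm\sqrt{2\alpha\kappa}\,(1+o(1))$ as $\kappa\to0$, where $\alpha$ is evaluated at the first crossing.

The condition $\alpha(q_0)>0$ is an affine inequality in the labels and can be checked at initialization. The hypothesis of the second case says only that EOS is reached.

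To prove (1), we deform the network analytically into a two-layer linear one and apply Lemma 4.1. A real deformation might pass through parameters at which the cycle degenerates. We go around them through complex parameters.

## 6 Discussions and Open Problems

Theorem 1 allows spikes of any size. Theorems 2 and 3 verify its hypotheses when the overshoot is small in terms of $N$, though fixed as $\varepsilon\to0$. We expect the random part of a small spike to be exponentially small in the inverse overshoot. At practical values of $\varepsilon$, it may therefore be visible only for large spikes. We prove no rate of convergence.

In exact arithmetic, the case $\Delta\ge\kappa_0$ remains open; complex singularities of the slow flow should then limit the delay. Other open cases are a number of cycles growing with $1/\varepsilon$, several outlier eigenvalues, and nonsmooth activations.

## Appendix A. Proofs for Section 2

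### A.1 Proof of Lemma 2.1

Write $T_\varepsilon=\mathrm{id}+f_\varepsilon a+\varepsilon b^0$, with $a=-\eta\nabla f_\varepsilon$ and $b^0=-\eta\nabla G_\varepsilon$. Let $J(\theta)$ be the average of $\nabla f_\varepsilon$ on the segment from $\theta$ to $T_\varepsilon\theta$. Then
$$f_\varepsilon\circ T_\varepsilon=\mu^0f_\varepsilon+\varepsilon E,\qquad \mu^0=1+J\cdot a,\qquad E=J\cdot b^0 .$$
Let $\mathcal N_r$ be the complex $r$-neighbourhood of $K$. For small fixed $r$, these functions are bounded on $\mathcal N_{3r}$, and $|1-\mu^0|\ge c$ there. Define
$$\mathcal D\psi=\psi\circ\big(\mathrm{id}+\varepsilon(a\psi+b^0)\big)-\psi,\qquad \psi_0=0,\qquad\psi_{k+1}=\frac{E-\mathcal D\psi_k}{1-\mu^0}.$$
Let $C_1$ bound $|\psi_1|$. For a large constant $M$, put $U_k=\mathcal N_{3r-2kM\varepsilon}$. We show by induction that $|\psi_k-\psi_{k-1}|\le2^{1-k}C_1$ on $U_k$.

The induction hypothesis gives $|\psi_k|,|\psi_{k-1}|\le2C_1$. For $\theta\in U_{k+1}$, the arguments appearing in $\mathcal D\psi_k$ and $\mathcal D\psi_{k-1}$ lie within $C\varepsilon$ of $\theta$. They are therefore at least $M\varepsilon$ from $\partial U_k$. Cauchy's estimate, applied to $\psi_k-\psi_{k-1}$ and to $\psi_{k-1}$, gives
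$$\sup_{U_{k+1}}|\mathcal D\psi_k-\mathcal D\psi_{k-1}|\le\frac CM\sup_{U_k}|\psi_k-\psi_{k-1}| .$$
Taking $M$ large closes the induction.

Let $\psi=\psi_k$ with $k=\lfloor r/(2M\varepsilon)\rfloor-1$. On $\mathcal N_{2r}$,
$$E-(1-\mu^0)\psi-\mathcal D\psi=O(2^{-k}).$$
On $\mathcal N_r$ the gradient of $\psi$ is bounded, so $\psi=E/(1-\mu^0)+O(\varepsilon)$.

Set $x_\varepsilon=f_\varepsilon-\varepsilon\psi$ and $b_\varepsilon=a\psi+b^0$. Then $T_\varepsilon=\mathrm{id}+x_\varepsilon a+\varepsilon b_\varepsilon$. On a smaller neighbourhood, $\psi\circ T_\varepsilon=\psi+\mathcal D\psi+x_\varepsilon I$ with $I$ bounded and holomorphic. Hence
$$x_\varepsilon\circ T_\varepsilon=(\mu^0-\varepsilon I)x_\varepsilon+\varepsilon\big(E-(1-\mu^0)\psi-\mathcal D\psi\big).$$
Take $\mu_\varepsilon=\mu^0-\varepsilon I$. On $Z$ we have $J\to\nabla f$ and $\psi\to-\nabla f\cdot\nabla G/\Lambda$, which gives the stated limits. All constants are locally uniform in $\eta$. ∎

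### A.2 Proof of Lemma 2.2

The matrix $DT_0(p)$ is diagonalizable. It has eigenvalue $\mu$ on $\mathbf n=\nabla f(p)/\Lambda(p)$, and its other eigenvalues are $1$. In an adapted norm, $\|DT_0(\theta)\|\le|\mu|(1+C\|\theta-p\|)$. Since $\prod_i(1+C|\mu|^{-i})$ converges, induction shows that $T_0^j$ is $C|\mu|^j$-Lipschitz on the complex ball of radius $c|\mu|^{-j}$ about $p$.

(1) We have $T_0(p+z\mathbf n/\mu)=p+z\mathbf n+O(z^2)$. For small $|z|$, consecutive terms in the definition of $\Phi_p$ therefore differ by $O(|\mu|^{-j}|z|^2)$. This is locally uniform in complex $p$ and in parameters. The functional equation follows, and it extends $\Phi_p$ to all real $z$.

(2) Near $p$, we have $f\circ T_0=(\mu+O(\|\theta-p\|))f$. Thus $\mu^jf(\theta_{-j})$ has a limit $z$. Summing the steps $-\eta f\nabla f$ gives $\theta_{-j}-p=O(|\mu|^{-j})$. Substituting this back gives first $f(\theta_{-j})=\mu^{-j}z+O(|\mu|^{-2j})$, and then
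$$\theta_{-j}=p+\mu^{-j}z\mathbf n+O(|\mu|^{-2j}).$$
Apply $T_0^{j-i}$ with $i$ large and fixed, and let $j\to\infty$.

(3) Near $q$, we have $|f\circ T_0|\le(1-c)|f|$ and $\|T_0\theta-\theta\|\le C|f|$. So the iterates converge uniformly on a complex neighbourhood. ∎

## Appendix B. Proof of Theorem 1

Let $\omega_\varepsilon$ be holomorphic maps from a fixed disc about $0$ to $\mathbb C^D$, real on the real axis and converging uniformly to $\omega$. Write $\theta_t(u)$ for the run started at $\omega_\varepsilon(u)$, using the same noise for all $u$. Put $x_t=x_\varepsilon(\theta_t)$ and $\mu_t=\mu_\varepsilon(\theta_t)$.

We call $\omega_\varepsilon$ an *entry curve* if the $T_0$-orbit of $\omega(0)$ converges to a regular point $q$. In the memory case we also require $|x_J(0)|/\varepsilon\to\infty$ for every large fixed $J$. Define
$$q(u)=\lim_tT_0^t\omega(u),\qquad \chi=(S\circ q)'(0),\qquad p=\Psi_{S(q)}q .$$

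### B.1 One cycle

**Lemma B.1.** Fix an entry curve and $R>0$. There are stopping times $\tau_\varepsilon$, and events of probability tending to one determined by the noise before $\tau_\varepsilon$, such that the following holds along every sequence of realizations in these events.

1. We have $\varepsilon\tau_\varepsilon\to S(q)$.
2. Uniformly for $v\in[0,R]$ and $\varepsilon t$ in compact subsets of $(0,S(q))$, we have $\theta_t(\varepsilon v)-\Psi_{\varepsilon t}q\to0$ and $f_\varepsilon(\theta_t(\varepsilon v))=O(\varepsilon)$.
3. Along a subsequence, there is $\varphi_0\in\mathbb R$ such that for each integer $j$,
$$\theta_{\tau_\varepsilon+j}(\varepsilon v)\to\Phi_p\big(\mu(p)^j|\mu(p)|^{2\varphi_0-\chi v}\big),$$
uniformly for $v$ in a complex neighbourhood of $[0,R]$.

*Proof.* Let $v$ range over a bounded complex neighbourhood of $[0,R]$. Derivatives in $u$ are taken at $0$. Put $S=S(q)$, $\nu=e^{-\kappa/\varepsilon}$ and $\hat\kappa=\min\{\Delta(q),\kappa\}<\kappa_0$. Lemma 2.1 gives
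$$\theta_{t+1}-\theta_t=\varepsilon b_\varepsilon(\theta_t)+O(|x_t|+\nu),\tag{4}$$
$$x_{t+1}=\mu_tx_t+\nu\,\nabla x_\varepsilon(T_\varepsilon\theta_t)\cdot\xi(t)+O(\nu^2+e^{-\kappa_0/\varepsilon}).\tag{5}$$

**Step 1: the slow path.** Fix $\bar s\in(s_c,S)$ and let $\bar t=\lfloor\bar s/\varepsilon\rfloor$. For small $r,c>0$, the function $M(s)=|\mu(\Psi_sq)|+r$ satisfies
$$\int_0^s\log M\le-cs,\qquad\int_{s'}^s\log M\le\hat\kappa-2c\qquad(0\le s'\le s\le\bar s).$$
After discarding a fixed number of steps and shrinking the disc, we may assume that $\omega$ takes values as close to $q$ as we wish.

As long as $|\mu_t|\le M(\varepsilon t)$, iterating (5) gives
$$|x_t|\le C|x_0|e^{-ct}+e^{-c/\varepsilon}.\tag{6}$$
Then (4) and Gronwall's inequality give $\|\theta_t-\Psi_{\varepsilon t}q\|\le C\|\theta_0-q\|+o(1)$. This in turn preserves $|\mu_t|\le M(\varepsilon t)$. So (6) holds up to $\bar t$, for all $u$ in the disc and all realizations of the noise.

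Restart the Gronwall estimate at a fixed step $J$, and let $J\to\infty$ after $\varepsilon\to0$. This shows $\theta_t(u)-\Psi_{\varepsilon t}q(u)\to0$, uniformly in $u$ and for $\varepsilon t$ in compact subsets of $(0,\bar s]$. Together with (6), it proves assertion 2. By Cauchy's estimate, $\theta_t(\varepsilon v)-\theta_t(0)=O(\varepsilon)$ for $t\le\bar t$, and
$$\varepsilon^{-1}\big(\theta_t(\varepsilon v)-\theta_t(0)\big)\to v\,\partial_u\Psi_sq(u)\qquad\text{if }\varepsilon t\to s\in(0,\bar s].\tag{7}$$
Consequently, if $\mu(\Psi_sq)<0$ on $[s',\bar s]$, dominated convergence gives
$$\prod_{s'/\varepsilon\le t<\bar t}\frac{\mu_t(\varepsilon v)}{\mu_t(0)}\to\exp\Big(v\int_{s'}^{\bar s}\partial_u\log\big(-\mu(\Psi_sq(u))\big)\,ds\Big).\tag{8}$$

**Step 2: the amplitude.** We show that
$$\varepsilon\log|x_{\bar t}(0)|\to H(\bar s,q),\qquad \frac{x_{\bar t}(\varepsilon v)}{x_{\bar t}(0)}\to\exp\big(v\,\partial_uH(\bar s,q(u))\big).\tag{9}$$

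*Memory case.* For $u=\varepsilon v$, every product $\prod_{j<t}\mu_j$ has modulus at least $e^{-(\Delta(q)+o(1))/\varepsilon}$. Since $\Delta(q)<\min\{\kappa,\kappa_0\}$, equation (5) gives
$$x_{\bar t}=\big(x_0+O(e^{-c/\varepsilon})\big)\prod_{t<\bar t}\mu_t .$$
Also $|x_0(0)|\gg\varepsilon$ and $x_0(\varepsilon v)-x_0(0)=O(\varepsilon)$. Now (9) follows from Step 1 and from (8) with $s'=0$.

*Noise case.* Choose $s_-<s_c$ such that $\mu(\Psi_sq)<0$ on $[s_-,S]$ and $\int_0^{s_-}\log|\mu(\Psi_sq)|\,ds<-\kappa$. Put $t_-=\lfloor s_-/\varepsilon\rfloor$. Before $t_-$ we have $|\mu_t|\le1-c$, and the product of these multipliers is $O(\nu)$. Hence $x_{t_-}=O(\nu)$.

Define an auxiliary orbit by $\hat\theta_{t_-}=\theta_{t_-}(0)$ and $\hat\theta_{t+1}=\hat\theta_t+\varepsilon b_\varepsilon(\hat\theta_t)$. It is independent of the noise from time $t_-$ on. By (4), (6) and (7), $\theta_t(\varepsilon v)=\hat\theta_t+O(\varepsilon)$ on $[t_-,\bar t]$.

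Let $\hat\mu_t=\mu_\varepsilon(\hat\theta_t)$, and let $t_c$ be the first time with $|\hat\mu_t|\ge1$. Then $\varepsilon t_c\to s_c$. The crossing is unique and transversal, so $\log|\hat\mu_t|$ is comparable to $\varepsilon(t-t_c)$, up to an error $O(\varepsilon)$. The weights
$$\pi_t=\prod_{t<j<\bar t}\hat\mu_j\Big/\prod_{t_c<j<\bar t}\hat\mu_j$$
therefore satisfy $ce^{-C\varepsilon(t-t_c)^2}\le|\pi_t|\le Ce^{-c\varepsilon(t-t_c)^2}$.

Replacing $\hat\mu_j$ by $\mu_j(\varepsilon v)$ multiplies $\pi_t$ by $1+O(\varepsilon|t-t_c|)$. Since $\sum_t\varepsilon(1+|t-t_c|)|\pi_t|=O(1)$, solving (5) gives
$$x_{\bar t}(\varepsilon v)=\nu\,\big(\Xi+O(1)\big)\prod_{t_c<j<\bar t}\mu_j(\varepsilon v),\qquad \Xi=\sum_{t_-\le t<\bar t}\pi_t\,\nabla x_\varepsilon(T_\varepsilon\hat\theta_t)\cdot\xi(t).$$
Given the past at $t_-$, the variable $\Xi$ is a sum of independent, centred, uniformly bounded terms, with total variance of order $\varepsilon^{-1/2}$. By the central limit theorem, $|\Xi|\ge\varepsilon^{-1/8}$ with probability tending to one. Also $|\Xi|\le C/\varepsilon$ always. On this event (9) follows from (8), because $\log|\mu|$ vanishes at $s_c$. Increasing $\bar s$ changes $\Xi$ by $o(1)$, so one event serves for all larger $\bar s$.

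**Step 3: takeoff.** Fix a ball about $p$ on which $|\mu_\varepsilon|\ge1+2c$. Take $r_0$ and $S-\bar s$ small. Let $\tau$ be the first $t\ge\bar t$ with $|x_t(0)|\ge r_0$.

Since $H(\bar s,q)>-\hat\kappa$, the additive terms in (5) are now exponentially small relative to $x_t$. While the orbits remain in the ball, $|x_t|$ grows by a factor of at least $1+c$ per step. Hence $\sum_{\bar t\le j\le t}|x_j|\le C|x_t|$. By (9), also $\varepsilon(t-\bar t)\le C(S-\bar s)+o(1)$ for $t\le\tau$.

Put $X_t=|x_t(0)|+|x_t(\varepsilon v)|$. From (4) and (7),
$$\|\theta_t(0)-p\|\le C(S-\bar s+X_t)+o(1),\qquad\|\theta_t(\varepsilon v)-\theta_t(0)\|\le C(\varepsilon+X_t).\tag{10}$$
Summing the resulting bounds on $\log(\mu_t(\varepsilon v)/\mu_t(0))$ and using (9), we obtain
$$\frac{x_t(\varepsilon v)}{x_t(0)}=\exp\big(v\,\partial_uH(S,q(u))+O(S-\bar s+X_t)+o(1)\big).\tag{11}$$
The constants do not depend on $\bar s$ or $r_0$. For small $r_0$ and $S-\bar s$, induction on $t$ shows that the ratio stays bounded and that both orbits stay in the ball up to $\tau$.

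By (6), $\tau$ does not depend on $\bar s$ once $\varepsilon$ is small. We may therefore let $\bar s\uparrow S$ after $\varepsilon\to0$. This proves assertion 1.

We have $X_{\tau-j}\le Cr_0(1+c)^{-j}$. By Montel's theorem, along a subsequence $\theta_{\tau-j}(\varepsilon v)$ converges for every $j\ge0$. The limits form a backward orbit of $T_0$, which tends geometrically to $p$ by (10). By Lemma 2.2 it equals $\Phi_p(\mu(p)^{-j}z(v))$. Here $z(0)\ne0$, because $|x_\tau(0)|\ge r_0$. Letting $j\to\infty$ in (11) gives
$$z(v)=z(0)\exp\big(v\,\partial_uH(S,q(u))\big)=z(0)\,|\mu(p)|^{-\chi v}.$$
The last equality comes from differentiating $H(S(q(u)),q(u))=0$. Finally, replace $\tau$ by $\tau+1$ when $x_\tau(0)<0$, so that $z(0)>0$. This proves assertion 3. ∎

### B.2 Independence of the offsets

Let $P_N(q,O)$ be the measure of the set of regular sequences in $O$ for the process started at $q$.

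**Lemma B.2.** Take an entry curve with $\chi\ne0$. Start GD at $\omega_\varepsilon(\varepsilon v)$, with $v$ uniform on $[0,R]$. Then, for all $\gamma>0$ and open $O\subset(0,1)^N$,
$$\liminf_{\varepsilon\to0}\Pr(\text{GD }\gamma\text{-follows some regular }\varphi\in O)\ge\Big(1-\frac2{R|\chi|}\Big)_+P_N(q,O).$$

*Proof.* We use induction on $N$. It suffices to bound the conditional probability given the noise before $\tau_\varepsilon$, along an arbitrary sequence of realizations in the events of Lemma B.1. The later noise is independent of this conditioning. Pass to a subsequence attaining the lower limit, and then to one on which assertion 3 holds.

For each $v$, the run then follows the first cycle with offset $\varphi(v)=\varphi_0-\chi v/2\pmod 1$. This offset has density at least $1-2/(R|\chi|)$ on $[0,1)$. That proves the case $N=1$.

For $N>1$, replace $v$ by $v+\varepsilon v'$, with $v'$ independent and uniform on $[0,R']$. The law changes by $o(1)$ in total variation. Fix $v$ such that $\varphi(v)$ begins some regular sequence in $O$. We exclude the countably many $v$ whose spike meets $\{f=0\}$; they are countable because $f\circ\Phi_p$ is analytic and not identically zero.

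Then $u\mapsto\theta_{\tau_\varepsilon}(\varepsilon(v+u))$ is an entry curve, with landing points $Q(p,\varphi_0-\chi(v+u)/2)$. Its coefficient $\chi'(v)$ is nonzero by (1). Apply the induction hypothesis with tolerance $\gamma/2$ to the section $O_{\varphi(v)}$ of $O$. The lower limit of the success probability given $v$ is at least
$$\Big(1-\frac2{R'|\chi'(v)|}\Big)_+P_{N-1}\big(Q(p,\varphi(v)),O_{\varphi(v)}\big).$$
Integrate over $v$ using Fatou's lemma, and let $R'\to\infty$. The density bound for $\varphi(v)$ and Fubini's theorem complete the induction. ∎

To prove Theorem 1, condition on $\theta(0)$ and put $\omega_\varepsilon(u)=\theta(0)+ue$. By Assumption 3.1 and (5), this is an entry curve along any sequence of values from suitable sets of probability tending to one. The map $\lim_tT_0^t$ is the identity on $Z$, so $\chi=dS(q_0)e\ne0$. Replacing $\theta(0)$ by $\theta(0)+\varepsilon ve$ costs $o(1)$ in total variation. Apply Lemma B.2 and let $R\to\infty$. ∎

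## Appendix C. Proofs for Section 4

### C.1 Small spikes

The next lemma holds for general $f$. We allow complex values for use in Appendix D.

**Lemma C.1.** There is an absolute constant $c_0>0$ with the following property. Suppose that, at $\theta_*$,
$$f=0,\qquad\eta\Lambda=2,\qquad B:=\tfrac14\eta^3\,\nabla_Z\Lambda\cdot\nabla_Z\Lambda\ne0 .$$
Let $p\to\theta_*$ in $Z$, with $\delta:=\eta\Lambda(p)-2\ne0$ and $\arg\delta\to0$. Let $Bz^2/\delta^2$ tend to a point of $[c_0,2c_0]$. Then the orbit of $\Phi_p(z)$ is eventually well defined, stays within $O(\delta)$ of $p$, and converges to a point with $\eta\Lambda=2-\delta+o(\delta)$.

All quantities may be complex, and $f$ and $\eta$ may vary along the sequence provided they converge.

In the real case $\mu(p)^4\to1$, so every spike passes through such a $z$. The conclusion is then uniform in the offset.

*Proof.* Use the functions $x=f$ and $y=\eta\Lambda-2-\eta f\,(\nabla\Lambda\cdot\nabla f)/\Lambda$. On $Z$ we have $\nabla y=\eta\nabla_Z\Lambda$. Hence $\nabla y\cdot\nabla f=fh_1$ for a holomorphic $h_1$. Differentiating along $\nabla f$ gives, on $Z$,
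$$\nabla^2y[\nabla f,\nabla f]=\Lambda h_1-\tfrac12\nabla y\cdot\nabla\Lambda .$$
Near $\theta_*$, Taylor's formula now yields
$$y\circ T_0-y=x^2\big(-\eta h_1+\tfrac12\eta^2\nabla^2y[\nabla f,\nabla f]\big)+O(x^3)=-(B+o(1))x^2 .$$
Also $x\circ T_0=x(-1-y+xh_2)$ for a holomorphic $h_2$. Since $x$ alternates in sign to leading order, the terms $xh_2$ cancel to leading order over two steps. So do the steps in $\theta$.

Put $X=Bx^2/\delta^2$ and $Y=y/\delta$. While $X$ and $Y$ are bounded, a double step moves $\theta$ by $O(|\delta|^2|X|^{1/2})$ and acts as
$$X\mapsto X\big((1+\delta Y)^4+O(|\delta|^2|X|^{1/2})\big),\qquad Y\mapsto Y-2\delta X(1+o(1)).\tag{12}$$

The orbit comes from $(X,Y)=(0,1)$. While $|X|\le4c_0$ and $|Y-1|\le\frac14$, the modulus of $X$ grows by a factor of at least $1+2|\delta|$ per double step. Summing (12) gives $|Y-1|\le2|X|$. It also shows that at double step $j\le0$,
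$$X=\frac{Bz^2(1+\delta)^{4j}}{\delta^2}\exp\big(O(c_0)+o(1)\big),$$
with an absolute implied constant. For small $c_0$, these bounds therefore persist up to time $0$. At that time $|X|\asymp c_0$ and $\arg X=O(c_0)$. A double step changes $X+Y^2$ by $o(|\delta X|)$, so $X+Y^2=1+o(1)$ at time $0$.

From then on, (12) is a consistent Euler scheme, with step $2|\delta|$, for $X'=2XY$, $Y'=-X$. Each limiting solution satisfies
$$X=1-Y^2,\qquad \frac{1-Y}{1+Y}=w_0e^{2s},\qquad w_0=\frac{X(0)}{(1+Y(0))^2}.$$
Since $\operatorname{Re}w_0>0$, the solution exists for all $s\ge0$ and tends to $(0,-1)$. Thus the orbit enters any given neighbourhood of $(0,-1)$ within $O(1/|\delta|)$ steps.

There $|X|$ contracts by a factor $1-2|\delta|$ or smaller per double step, and the remaining change in $Y$ is $O(|X|)$. So $Y$ converges to $-1+o(1)$. In each of the three stages, $\sum|\delta|^2|X|^{1/2}=O(\delta)$. This bounds the displacement and justifies the local expansions. ∎

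### C.2 Proof of Lemma 4.1

Under $T_0$, the vectors $A\pm w$ are multiplied by $1\mp g$. Hence $\ell\pm2g\ge0$ is multiplied by $(1\mp g)^2$, which gives (3).

The initial points in the definition of $\Phi_p(z)$ have the form $(A+hw,w+hA)$, where $g=h\ell_0$ and $\ell=\ell_0(1+h^2)$. Thus $(g,\ell)$ at $\Phi_p(z)$ depends only on $\ell_0$ and $\eta\sqrt{\lambda_1}z$. Rescaling $z$ only shifts the offset. We may therefore take $A,w$ scalar and $\eta=\lambda_1=1$.

Let $2<\ell_0<4$. Along a spike, $\ell$ is nonincreasing and nonnegative, so $\sum g_t^2<\infty$. Since each step multiplies $\ell^2-4g^2$ by $(1-g^2)^2$,
$$\ell_\infty=\ell_0\prod_{t\in\mathbb Z}|1-g_t^2| .\tag{13}$$
In particular, $\ell_\infty=0$ exactly when some $g_t=\pm1$.

*If $|g|\le1$ throughout, then $\ell_\infty<2$.* Otherwise $\ell-2\ge g^2(4-\ell)$ at every step. This gives $\ell-2\ge g^2$ when $\ell\le3$, and the same inequality is clear when $\ell>3$. By (3), $|g|$ is then nondecreasing, which contradicts $g\to0$.

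Let $\ell_*$ be the infimum of those $\ell_0\in(2,4)$ for which some spike reaches $|g|\ge1$. At $\ell_0=4$ the map is $g\mapsto g^3-3g$, whose Poincaré function is $2\sin(z/2)$. By continuity, the set is nonempty and $\ell_*<4$.

Consider the last step before $|g|$ first reaches $1$. There $|1-\ell+g^2|>1$. As $\ell\ge2|g|\ge g^2$, this forces $\ell>2+g^2$. Hence $1\le(\ell_0-1)\sqrt{\ell_0-2}$, and so $\ell_*\ge2.4$.

For $\ell_0<\ell_*$ we now have $0<\ell_\infty<2$. By Lemma 2.2, $\ell_\infty$ is analytic in $(\ell_0,\varphi)$ there.

At $\ell_0=\ell_*$, continuity gives $|g|\le1$, so $0\le\ell_\infty<2$. The function $\ell_\infty$ is continuous at every point $(\ell_*,\varphi)$. Where it is positive, this follows from Lemma 2.2. Where it vanishes, it follows because $\ell_\infty$ is nonnegative and is a decreasing limit of continuous functions.

By the definition of $\ell_*$ and the intermediate value theorem in $z$, there are spikes that hit $g=\pm1$ and have takeoff values tending to $\ell_*$. Thus $\ell_\infty(\ell_*,\varphi_*)=0$ for some $\varphi_*$. On the other hand, at $\ell_0=\ell_*$ the analytic equation $g^2=1$ has only countably many solutions $z$. By (13), $\ell_\infty(\ell_*,\varphi)>0$ for some other $\varphi$.

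Continuity proves the claim about the ratio. In particular, $\partial_\varphi\ell_\infty$ does not vanish identically on $(2,\ell_*)\times\mathbb R$. The set $\mathcal E$ of values $\ell_0$ at which it vanishes for all $\varphi$ is therefore discrete in $(2,\ell_*)$. ∎

For $\ell_0<\ell_*$, a whole spike multiplies $A+w$ and $A-w$ by positive factors. These factors are equal, because $\|A+w\|=\|A-w\|$ on $Z$. Hence
$$Q\big((A,w,V),\varphi\big)=(\rho A,\rho w,V),\qquad\rho^2=\ell_\infty/\ell_0 .\tag{14}$$

### C.3 Proof of Theorem 2

**Reduction to fixed dimension.** Factor the rescaled initial matrix as $[A,w,V]=U\theta(0)$, where $U$ has orthonormal columns and $\theta(0)$ is upper triangular of size $d+1$. GD commutes with left multiplication by $U$. We may therefore work with square matrices of size $d+1$.

By the Bartlett decomposition, the entries of $\theta(0)$ are independent scaled chi and Gaussian variables. Put $q_0=\mathrm{diag}(1,d^{-1/2},\dots,d^{-1/2})$. Then $\sqrt m(\theta(0)-q_0)$ converges in total variation to a nondegenerate Gaussian on the upper triangular matrices. Consequently, $\sqrt m f_\varepsilon(\theta(0))$ has a nondegenerate Gaussian limit, and upper triangular shifts of size $O(1/m)$ are negligible in total variation.

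Write $b(q_0)=\Omega q_0+e$, with $\Omega$ skew-symmetric and $e$ upper triangular. Both $Z$ and $S$ are invariant under left rotations. So $e$ is tangent to $Z$, and $dS(q_0)e=dS(q_0)b(q_0)\ne0$ when $q_0$ is regular. Assumption 3.1 thus holds once regularity is proved.

**Regular points.** Let $\mathcal V\subset Z$ be the set where $w$ is orthogonal to $A$ and to the columns of $V$. On $\mathcal V$ we have $\nabla f\cdot\nabla G=0$, and the slow flow is
$$A'=\eta V\Sigma(\beta^*-\beta),\qquad V'=\eta A(\beta^*-\beta)^\top\Sigma,\qquad w'=0 .$$
It preserves $\mathcal V$ and $\Lambda-\lambda_1\|A\|^2$. Moreover,
$$\alpha=2\eta^2\lambda_1\,\beta^\top\Sigma(\beta^*-\beta).$$
At $q_0$ we have $\beta=0$, so $\alpha=0$ and
$$\alpha'=2\eta^3\lambda_1(\Sigma\beta^*)^\top(\|A\|^2I+V^\top V)\Sigma\beta^*>0 .$$
Choose a compact neighbourhood $K\subset Z$ of $q_0$ such that $\alpha'\ge c$ on $K\cap\mathcal V$, for $\eta$ near $\eta_*$.

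Let $q\in\mathcal V$ be close to $q_0$, with $\alpha(q)\ge0$ and $\eta\Lambda(q)=2-\delta$ for small $\delta>0$. Along the flow, $\eta\Lambda$ is increasing and has second derivative at least $c$. So $s_c\le\sqrt{2\delta/c}$, the crossing is transversal, and $\Delta(q)\le2\delta s_c$. A time $s$ after the crossing, $\eta\Lambda\ge2+cs^2/2$. Hence $q$ is regular for small $\delta$, and $S(q)\to0$ uniformly as $\delta\to0$.

The jump (14) preserves $\mathcal V$. It also preserves $\alpha\ge0$, since this inequality defines a convex set of $\beta$ containing $0$. By Lemma C.1, the jump is small when the overshoot is small. Induction now shows that $q_0,p_1,\dots,p_N,q_N$ tend to $q_0$ as $\eta\uparrow\eta_*$, uniformly in the offsets. For $\eta$ near $\eta_*$, all these $q_k$ are therefore regular and all takeoff values lie below $\ell_*$. Properties 1 and 2 follow as well.

**Dependence on the offsets.** Fix $p_k=(A,w,V)$, and define $\rho_e$ by $\rho_e^2\eta\Lambda(p_k)=2$. The point $(\rho A,\rho w,V)$ is regular for $\rho$ in an interval $(\rho_-,\rho_e)$ containing all possible values of $\rho_k$.

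On this interval, the next duration $S$ and the next overshoot $\ell_0-2$ are positive analytic functions of $\rho$. Both tend to zero as $\rho\uparrow\rho_e$, so neither is constant.

Suppose $\eta\Lambda(p_k)\notin\mathcal E$. Then $\rho_k$ is a nonconstant analytic function of $\varphi_k$. Outside a countable set of $\varphi_k$, condition (1) therefore holds and $\eta\Lambda(p_{k+1})\notin\mathcal E$.

The first takeoff value $\eta\Lambda(p_1)$ is analytic in $\eta$, exceeds $2$, and tends to $2$ as $\eta\uparrow\eta_*$. So it avoids $\mathcal E$ for all but countably many $\eta$. For those $\eta$, almost every offset sequence is regular, and Theorem 1 applies.

Finally, $\rho_k$ has no atoms, being a nonconstant analytic function of a uniform variable. At takeoff $\alpha>0$, so $G(\rho\beta)$ is strictly decreasing in $\rho\in(0,1)$. The loss after the spike therefore has no atoms either. ∎

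## Appendix D. Proof of Theorem 3

We parametrize the problem by its first crossing point $\theta_*$, setting $\bar y=F(\theta_*,\bar{\mathbf x})$ and $\eta=2/\Lambda(\theta_*)$. Suppose $\alpha=\alpha(\theta_*)>0$. Then $\nabla_Z\Lambda\neq0$, so $B>0$. Write the first takeoff point as $p_1=\Psi_{\delta/\alpha}\theta_*$, with $\delta>0$ small. On $Z$, put $y=\eta\Lambda-2$.

**Step 1: analytic formulas for the cycles.** For $q\in Z$ near $\theta_*$, the implicit function theorem gives a holomorphic signed crossing time $s_c(q)=-(1+o(1))y(q)/\alpha$. Let $\hat q=\Psi_{s_c(q)}q$. We can write
$$\int_0^s\log\big(\eta\Lambda(\Psi_r\hat q)-1\big)\,dr=\frac\alpha2h(s,\hat q)^2,$$
with $h$ holomorphic and $h(s,\hat q)=s(1+o(1))$. Thus $\Delta(q)=\frac\alpha2h(-s_c,\hat q)^2$.

The duration of a cycle is $S=s_c+\varrho$, where $\varrho$ solves one of
$$h(\varrho,\hat q)=-h(-s_c,\hat q)\quad\text{(memory)},\qquad h(\varrho,\hat q)=h(\delta/\alpha,\theta_*)\quad\text{(noise)}.$$
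The second rule is used only in case 2 of the theorem. There, for small $\kappa$, the first cycle is in the noise case, so $\kappa=\frac\alpha2h(\delta/\alpha,\theta_*)^2$.

Let $\mathcal S(q)$ denote either version of $S$, or the function $h(-s_c,\hat q)$. Each is holomorphic in $q$, $\delta$ and the parameters. At $(q,\delta)=(\theta_*,0)$, its differential in $q$ is a nonzero multiple of $dy$.

Fix a choice of rule for each cycle, and write $z_k=|\mu(p_k)|^{2\varphi_k}$. Lemma C.1 and induction give, for $k\le N$,
$$p_k,q_k=\theta_*+O(\delta),\qquad y(p_k)=\delta+o(\delta),\qquad y(q_k)=-\delta+o(\delta).\tag{15}$$
These points are real analytic functions of $(\theta_*,\zeta,\delta,z)$ on a connected set $\mathcal U\times(0,\delta_0)\times(0,\infty)^N$, where $\mathcal U$ is a small ball. We claim that
$$\mathcal J:=\partial_{z_k}\mathcal S(q_k)\quad\text{does not vanish identically.}\tag{16}$$

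**Step 2: deformation to a linear network.** Let $\theta^\circ$ have $A=0$, $W_1=0$ and $W_2=\dots=W_L=I$. Define
$$F_\tau(\theta,\mathbf x)=\tau^{-2}F(\theta^\circ+\tau\theta,\mathbf x).$$
Since $\sigma(0)=0$, this is analytic at $\tau=0$, and $F_0=\sigma'(0)^LA^\top W_1\mathbf x$.

For $\tau\ne0$, the map $\theta\mapsto\theta^\circ+\tau\theta$ conjugates GD for $F_\tau$ with parameters $(\eta,\bar y,\zeta)$ to GD for $F$ with parameters $(\eta/\tau^2,\tau^2\bar y,\tau^2\zeta)$. It preserves $\mu$, slow time and $\delta$, and it rescales $z$.

Suppose (16) fails. In the enlarged family, $\mathcal J$ then vanishes for all $(\tau,\theta_*,\zeta)$ near a real base point with $\tau=1$, all small $\delta$ and all positive $z$.

Let $(\tau,\theta_*,\zeta)$ range over a connected complex neighbourhood of the real parameter space. The functions $\Lambda$, $\alpha$ and $B$ become holomorphic there after multiplication by powers of $\Lambda$. They do not vanish at the base point. The set where all three are nonzero is thus the complement of a proper analytic subset, and is connected.

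This set contains the following real point. Take $\tau=0$. Choose $A,W_1$ with $W_1\bar{\mathbf x}=0$ and with $F_0(\theta_*,\tilde{\mathbf x}_i)\ne0$ for some $i$, which our assumption on the inputs allows. Put $\zeta_i=2F_0(\theta_*,\tilde{\mathbf x}_i)$. Here $\bar y=0$, and $\nabla_Z\Lambda$ is a positive multiple of $(A,0)$. Since $A\cdot\nabla_AG=-\frac1n\sum_iF_0(\theta_*,\tilde{\mathbf x}_i)^2<0$, both $\alpha$ and $B$ are positive.

Join the base point to this point by a path in the connected set. Choose $\sqrt B$ continuously along the path, positive at the start. Take $\delta>0$ small, and set every $z_j=\sqrt{c_0}\,\delta/\sqrt B$.

By compactness and the complex form of Lemma C.1, the construction of Step 1 is defined along the whole path, and (15) holds uniformly. By Lemma 2.2, each stage of the construction is holomorphic near each point of the path. Thus $\mathcal J$ continues analytically along the path, and it vanishes identically near the endpoint.

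At the endpoint, $\sqrt B$ is real. The map $T_0$ is that of Section 4, with $\lambda_1=\sigma'(0)^{2L}\|\bar{\mathbf x}\|^2$ and $w=\pm W_1\bar{\mathbf x}/\|\bar{\mathbf x}\|$. The other coordinates do not move during a spike, so $q_k$ is given by (14). Along this ray $\partial_\rho y=4+o(1)$, and hence $\partial_\rho\mathcal S\ne0$ for small $\delta$.

The vanishing of $\mathcal J$ therefore forces $\ell_\infty$ to be constant on an interval of offsets. By Lemma 4.1, $\eta\Lambda(p_k)\in\mathcal E$ at the endpoint, for every small $\delta$. But this value depends continuously on $\delta$ and equals $2+\delta+o(\delta)$, so it takes uncountably many values. This contradiction proves (16).

**Step 3: conclusion.** The zero set of $\mathcal J$ is null. There are finitely many choices of rules, and countably many balls $\mathcal U$ cover the parameters with $\alpha>0$. Hence, for almost every $(\theta_*,\zeta,\delta)$ with $\delta$ small, almost every offset sequence satisfies (1). By the third choice of $\mathcal S$, almost every sequence also satisfies $\Delta(q_k)\ne\kappa$.

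We return to the original parameters. The slow path from $q_0$ does not depend on $\eta$; only its speed does. Along the path, $\Lambda$ has countably many critical values. So for all but countably many $\eta$ in case 2, the first crossing has $\alpha>0$. In case 1 this holds for all $\eta$ just below $2/\Lambda(q_0)$.

At such a crossing, $(q_0,\zeta,\eta)\mapsto(\theta_*,\zeta,s_c)$ is a local diffeomorphism, whose inverse is given by flowing backwards. For fixed $(\theta_*,\zeta)$, the number $\delta$ has nonzero derivative in $s_c$ in case 1, and in $\kappa$ in case 2. The map from the original parameters to $(\theta_*,\zeta,\delta)$ is therefore a submersion. Null sets pull back to null sets, and Fubini's theorem gives the quantifiers in the theorem.

Take $K$ to be a compact neighbourhood in $Z$ of $q_0$ in case 1, and of the path from $q_0$ to $\theta_*$ in case 2. We have $\delta\to0$ as $\eta\uparrow2/\Lambda(q_0)$ in case 1, and as $\kappa\to0$ in case 2. For small $\delta$, the point $q_0$ is then regular. By (15), each later cycle stays near $\theta_*$, where $\alpha>0$ and $\eta\Lambda>1$, and it has $\Delta(q_k)=O(\delta^2)<\kappa_0$. Since $\Delta(q_k)\neq\kappa$, each $q_k$ is regular.

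Almost every offset sequence is therefore regular, and Theorem 1 applies. The last assertion of Theorem 3 follows from (15) and $\kappa=(1+o(1))\delta^2/(2\alpha)$. ∎
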